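# Benign Nonconvex Landscapes in State Feedback Control: A Classification of Performance Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization for $\mathcal H_2$ and $\mathcal H_\infty$ state feedback control is nonconvex, yet it has no spurious stationary points. The Extended Convex Lifting (ECL) framework of Zheng, Pai and Tang explains this through hidden convexity, and raises the question of which other criteria behave in the same way. We answer this question in discrete time for all *symmetric* system norms, that is, norms that depend only on the distribution of the closed-loop singular values. No smoothness is assumed. Five properties, each required for every plant, turn out to be equivalent: an ECL exists, Clarke stationary points are globally optimal, local minima are globally optimal, sublevel sets are connected, and static feedback is as good as dynamic feedback. They hold exactly when the norm is *entropic*: every subgradient $y$ at a vector $s$ of singular values satisfies $(1-\theta s_i^2)y_i=cs_i$ for two scalars $c\ge 0$ and $\theta$. For such a norm, every optimal gain is a classical risk-sensitive or $\mathcal H_\infty$-optimal gain. Every other symmetric norm has spurious local minima and admits no ECL on an open set of plants. In particular, $\mathcal H_p$ control is benign only for $p\in\{2,\infty\}$, and robustness to colored noise is benign under relative-entropy ambiguity but not under Wasserstein ambiguity.

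## 1 Introduction

Direct search over feedback gains leads to nonconvex problems, even for linear systems. Several benchmark problems are nevertheless benign. Every stationary point is globally optimal for the linear quadratic regulator [1], for $\mathcal H_\infty$ state feedback [2], and for the entropy cost that interpolates between them [3, 4]. Zheng, Pai and Tang [5] gave a common explanation. In an *Extended Convex Lifting* (ECL), one adds variables to the epigraph of the cost and changes coordinates so that it becomes convex, up to an auxiliary factor. They suggested that this mechanism should reach further control problems.

### 1.1 Hidden Convexity beyond the Benchmark Problems

The state feedback liftings in [5] start from known linear matrix inequalities (LMIs). When no LMI is known, the framework cannot tell whether a lifting is undiscovered or impossible. This is already the case for the $\mathcal H_4$ norm, which is a smooth convex function of the closed-loop map and lies between two benign criteria. We therefore ask:

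> Which performance norms give a benign state feedback landscape for every plant?

We consider all norms that treat frequencies and directions alike. They include the $\mathcal H_p$ norms, entropy costs, mixed $\mathcal H_2/\mathcal H_\infty$ specifications, and several distributionally robust costs.

### 1.2 Our Results and Techniques

Theorem 3.1 answers the question with a necessary and sufficient condition on the norm alone. A norm is benign exactly when each of its supporting hyperplanes is tangent to a level set of an entropy integral
$$-\frac1\theta\int\log\det(I-\theta T^*T),$$
or is a limiting hyperplane of $\mathcal H_2$ or $\mathcal H_\infty$ type. The parameter $\theta$ may vary from point to point. Theorem 3.2 adds that a benign norm never produces a new optimal controller: its optimal gains are risk-sensitive Riccati gains or $\mathcal H_\infty$-optimal gains. In this sense, the classical list of benign problems is complete.

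The proof is organized around controller memory. If memory improves performance, we build the memory into a larger plant, where it splits a sublevel set and creates a spurious minimum. To decide when memory is useless, we place a first-order plant beside many uncontrolled channels, tuned to expose a prescribed subgradient. Optimality of static feedback then forces a certain measure to be a Poisson kernel, and this yields the entropic relation.

### 1.3 Related Work

**Benign landscapes.** The positive results in [1–5] treat particular criteria. So do the recent results on robust $\mathcal H_2$ synthesis with independent disturbances [6] and on local minima in output feedback LQG control [7]. We use the theorem of [2] in our sufficiency proof. The idea of disconnecting a set of controllers by a sign change of the controller state comes from Tang, Zheng and Li [8].

**Existence of convex reformulations.** Lee [9] characterizes, by contractibility, the semialgebraic feasible sets that can be transformed into strict LMIs. Boumal, Criscitiello and Rebjock [10] obtain hidden convexity from a global Polyak–Łojasiewicz inequality. These results start from a given set or function. Our task is to determine which criteria give the required geometry.

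**Static and dynamic feedback.** Static gains are optimal for risk-sensitive and minimum entropy control [11, 12]. Memory is known to matter for $\ell_1$ control [13], exact mixed $\mathcal H_2/\mathcal H_\infty$ control [14], and Wasserstein-robust control [15]. Our classification is similar in spirit to the theorem of Kupper and Schachermayer [16], which singles out entropic risk measures by time consistency. The hypotheses and proofs are different, and our class is larger than the one-parameter entropy family.

### 1.4 Paper Outline

Section 2 gives a two-state example. Section 3 states the classification, Section 4 proves it, and Section 5 applies it. Two technical lemmas are proved in the appendices.

**Notations.** We write $\zeta$ for a point of the unit circle $\mathbb T$, and $\lambda$ for the uniform probability measure on $\mathbb T$. The symbols $S^*$, $\|S\|$ and $S\oplus S'$ denote the conjugate transpose, the spectral norm and the block diagonal sum, and $\|S\|_\infty=\max_{\mathbb T}\|S(\zeta)\|$. The nonincreasing rearrangement of $|f|$ on $[0,1]$ is $f^\downarrow$. The numbers $c_1,c_2,\dots$ are positive constants local to each proof.

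## 2 A Motivating Example

This example uses the continuous-time setting of [5]. It shows the mechanism by explicit calculation.

**Example 2.1 ($\mathcal H_p$ control).** Let $1<p<\infty$ with $p\neq2$, and let $\|T\|_p^p=\int_{\mathbb R}\sum_j\sigma_j(T(i\omega))^p\,d\omega$. Consider $\dot x=u+w$ with output $z=(x,u)$. Under $u=-kx$, the value of $\|T\|_p^p$ is proportional to $(1+k^2)^{p/2}k^{1-p}$. The best static gain thus has $k^2=p-1$. Let $v_0$ be the resulting norm.

Now use the first-order policy $u=(-k+t/(s+k))x$. The derivative of $\|T\|_p^p$ at $t=0$ is a positive multiple of
$$\int_{\mathbb R}\frac{k^2-(1+2k^2)\omega^2}{(k^2+\omega^2)^{p/2+2}}\,d\omega=\frac{k^2(2-p)}{p+1}\int_{\mathbb R}\frac{d\omega}{(k^2+\omega^2)^{p/2+2}}\neq0 .$$
So some small $t\ne0$ achieves a norm below $v_0$.

Next, consider *static* feedback $u=Kx$ for the two-state plant
$$\dot x=u+Ew,\qquad z=(Ex,Eu),\qquad E=\operatorname{diag}(1,\varepsilon).$$
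The gains $K_\pm=\begin{bmatrix}-k&\pm t\\ \pm1&-k\end{bmatrix}$ both implement the policy above, with $x_2$ as memory. For small $\varepsilon$, both have norm below $v_0$. A stabilizing gain with $K_{12}=0$ has norm at least $v_0$, because its block from $w_1$ to $(x_1,u_1)$ is a static scalar loop. Hence $K_+$ and $K_-$ lie in different components of a sublevel set.

An extra output $\tau(u-K_+x)$ raises the component of $K_-$ and leaves the cost of $K_+$ unchanged. For a suitable $\tau$, this creates a spurious local minimum and rules out every ECL; see Lemma 4.3 and Remark 4.1. $\square$

## 3 Entropic Norms and Benign Non-convexity

### 3.1 Plants, Policies and Symmetric Norms

A *plant* is a real system
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad z_t=Cx_t+Du_t,$$
with $x_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, that satisfies the following assumption. The dimensions are arbitrary.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B_w$ is invertible, and $[C\ \ D]$ has full column rank.

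The substitution $u=u'-(D^\top D)^{-1}D^\top Cx$ translates the gain and gives $|z|^2=x^\top Qx+u'^\top Ru'$ with $Q,R\succ0$. Thus this is the usual class of regular problems.

Let $\mathcal K$ be the set of gains $K$ for which $A_K=A+BK$ is Schur stable. Put $C_K=C+DK$ and
$$X_K=(\zeta I-A_K)^{-1}B_w,\qquad T_K=C_KX_K,\qquad U_K=D+C_K(\zeta I-A_K)^{-1}B .$$
A *dynamic policy* is a finite-dimensional, linear time-invariant, internally stabilizing controller that measures $x$. Let $\mathcal V$ be the space of stable, strictly proper, real rational $m\times n$ matrices. Fix $K\in\mathcal K$ and write $u=Kx+Vw$. By the Youla parameterization, the closed-loop maps of dynamic policies are exactly
$$T_K+U_KV,\qquad V\in\mathcal V. \tag{1}$$
The static gain $K+\Delta$ corresponds to $V=\Delta X_{K+\Delta}$.

**Definition 3.1 (Symmetric norm).** Let $\mathcal Y$ be a set of nonnegative nonincreasing functions on $[0,1]$ with $\sup_{y\in\mathcal Y}\int_0^1y=1$. The associated *symmetric norm* of a random variable $f$ is
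$$\rho(f)=\sup_{y\in\mathcal Y}\int_0^1yf^\downarrow=\sup_{y\in\mathcal Y}\int_0^\infty Y\big(\mathbb P(|f|>s)\big)\,ds,\qquad Y(t)=\int_0^ty . \tag{2}$$

Up to scaling, these are all the rearrangement-invariant Banach function norms on $[0,1]$ [17, Chapter 2]. They satisfy $\|f\|_1\le\rho(f)\le\|f\|_\infty$, and conditional expectations do not increase them. For $s\in\mathbb R^n$, let $\rho_n(s)$ be the norm of a uniformly chosen coordinate of $s$.

Let $S$ be a continuous matrix function on $\mathbb T$ with $n$ columns. Let $\sigma_S$ be the random variable $\sigma_i(S(\zeta))$, with $(\zeta,i)$ uniform on $\mathbb T\times\{1,\dots,n\}$. We define
$$N(S)=\rho(\sigma_S),\qquad J(K)=N(T_K).$$

On constant matrices, $N$ is a unitarily invariant norm. In general $N(S)=\lim_MN(S^{[M]})$, where $S^{[M]}$ is the block diagonal matrix of the values of $S$ at the $M$-th roots of unity. Hence $N$ is a norm, it is monotone in $S^*S$, and deleting off-diagonal blocks does not increase it. Also,
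$$\frac1n\int\|S\|\,d\lambda\le N(S)\le\|S\|_\infty . \tag{3}$$

**Fact 3.1.** The sets $\{J\le\alpha\}$ are compact. A gain $K$ is Clarke stationary for $J$ if and only if
$$N(T_K+U_K\Delta X_K)\ge N(T_K)\qquad\text{for all }\Delta\in\mathbb R^{m\times n}. \tag{4}$$

*Proof.* The matrix $C_KB_w$ is a Fourier coefficient of $T_K$, so (3) bounds $K$ on a sublevel set. For each eigenvalue $a$ of $A_K$ we have $\|T_K(\zeta)\|\ge c_1/|\zeta-a|$, and the integral of this bound diverges as $|a|\to1$. This proves compactness.

The cost is a continuous convex function composed with a smooth map whose derivative is $\Delta\mapsto U_K\Delta X_K$. It is therefore Clarke regular, and the chain rule gives (4). $\square$

Finally, we recall the definition from [5]. An *ECL* of $J$ consists of a set $\mathcal L$ of triples $(K,\gamma,\xi)$, a convex set $\mathcal F$, an auxiliary set $\mathcal G$, and a $C^2$ diffeomorphism $\Phi:\mathcal L\to\mathcal F\times\mathcal G$. The first coordinate of $\Phi$, which belongs to the factor $\mathcal F$, equals $\gamma$. The projection of $\mathcal L$ to $(K,\gamma)$ contains the strict epigraph of $J$ and lies in the closure of the epigraph.

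### 3.2 The Classification

**Definition 3.2 (Entropic norm).** A symmetric norm $\rho$ is *entropic* if, for every $n$, every $s\in(0,\infty)^n$ and every $y\in\partial\rho_n(s)$, there are $c\ge0$ and $\theta\in\mathbb R$ such that
$$(1-\theta s_i^2)\,y_i=c\,s_i,\qquad i=1,\dots,n. \tag{5}$$

When $c>0$, the vector $y$ is proportional to the gradient of $-\theta^{-1}\sum_i\log(1-\theta s_i^2)$, read as $\sum_i s_i^2$ at $\theta=0$. When $c=0$, it is supported on the largest coordinates of $s$, as for the $\mathcal H_\infty$ norm.

**Theorem 3.1.** For a symmetric norm $\rho$, the following statements are equivalent.

- **(a)** The norm $\rho$ is entropic.
- **(b)** For every plant, some static gain is optimal among all dynamic policies.
- **(c)** For every plant, every Clarke stationary point of $J$ is a global minimizer.
- **(d)** For every plant, every local minimizer of $J$ is a global minimizer.
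- **(e)** For every plant, every set $\{J<\alpha\}$ is connected.
- **(f)** For every plant, $J$ admits an ECL.

The next theorem describes the two sides of this dichotomy. Call a compact set $\mathcal N\subset\mathcal K$ a *trap* if
$$\min_{\mathcal K}J<\min_{\mathcal N}J<\min_{\partial\mathcal N}J .$$

**Theorem 3.2.** Let $\rho$ be a symmetric norm.

1) Suppose $\rho$ is entropic and $K$ is Clarke stationary. Then either $K$ minimizes $\|T_K\|_\infty$, or there are $\theta<\|T_K\|_\infty^{-2}$ and a symmetric $P$ satisfying the risk-sensitive Riccati equations
$$\begin{gathered}\tilde P=P+\theta PB_w(I-\theta B_w^\top PB_w)^{-1}B_w^\top P,\qquad P=C_K^\top C_K+A_K^\top\tilde PA_K,\\ (D^\top D+B^\top\tilde PB)K=-(D^\top C+B^\top\tilde PA).\end{gathered} \tag{6}$$

2) Suppose $\rho$ is not entropic. Then, in some dimension, there is a nonempty open set of controllable plants for which $J$ has a trap. For each of them, $J$ has a spurious local minimum and admits no ECL.

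**Remark 3.1 (Scope).** The obstruction in part 2 covers every auxiliary set, and it covers liftings with degenerate points in the sense of [5]. In the other direction, (f) is only an existence statement; our construction does not produce an LMI. Definition 3.1 measures performance per disturbance channel. For the $\mathcal H_p$ norms, this merely rescales the cost.

## 4 Proofs of Theorems 3.1 and 3.2

We prove (a)⇒(b)⇒(c), then (d)⇒(e)⇔(f), and finally (e)⇒(a). The implication (c)⇒(d) is immediate.

### 4.1 Entropic Norms Need No Memory

For a positive semidefinite matrix measure $G$ on $\mathbb T$, write
$$\langle S,S'\rangle_G=\operatorname{Re}\int\operatorname{tr}(S\,dG\,S'^*),\qquad\|S\|_G^2=\langle S,S\rangle_G .$$
The first lemma provides a worst-case disturbance spectrum. It is proved in Appendix A.

**Lemma 4.1.** Let $S$ be continuous and of full column rank on $\mathbb T$. Let $\mathcal E$ be a finite-dimensional real space of continuous matrix functions such that $N(S+E)\ge N(S)$ for all $E\in\mathcal E$. Then there is a positive semidefinite matrix measure $G$ with
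$$\langle S',S\rangle_G\le N(S')\ \text{ for all continuous }S',\qquad\langle S,S\rangle_G=N(S),\qquad\langle E,S\rangle_G=0\ \text{ on }\mathcal E .$$
If $\rho$ is entropic, we can also arrange that
$$(I-\theta S^*S)\,dG=cI\,d\lambda\qquad\text{for some }c\ge0,\ \theta\le\|S\|_\infty^{-2}. \tag{7}$$

We use two known results about $\gamma_*=\min_K\|T_K\|_\infty$ under Assumption 1. Every Clarke stationary point of $K\mapsto\|T_K\|_\infty$ attains $\gamma_*$ [2]. No dynamic policy has $\mathcal H_\infty$ norm below $\gamma_*$ [18, Chapter 3]. When $K$ is fixed, we drop it from $T_K$, $U_K$ and $X_K$.

**Lemma 4.2.** Let $K\in\mathcal K$. Suppose a positive semidefinite $G\ne0$ satisfies (7) with $S=T$, and $\langle U\Delta X,T\rangle_G=0$ for all $\Delta$.

1) If $\theta\|T\|_\infty^2<1$, then (6) holds, and $\langle UV,T\rangle_G=0$ for all $V\in\mathcal V$.
2) If $\theta\|T\|_\infty^2=1$, then $\|T\|_\infty=\gamma_*$.

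*Proof.* 1) Here $dG=c(I-\theta T^*T)^{-1}d\lambda$ with $c>0$. Since $A_K$ is stable and $I-\theta T^*T\succ0$ on $\mathbb T$, spectral factorization [19, Chapter 21] gives a symmetric $P$ with the following properties. The matrix $\Sigma=(I-\theta B_w^\top PB_w)^{-1}$ is positive definite. With $L=\theta\Sigma B_w^\top PA_K$, the matrix $\hat A=A_K+B_wL$ is stable, and
$$P=C_K^\top C_K+A_K^\top P\hat A,\qquad I-\theta T^*T=(I-LX)^*\Sigma^{-1}(I-LX).$$
Thus $G/c$ is the spectral measure of the stationary process $w_t=Lx_t+e_t$, where $x=Xw$ and $e$ is white Gaussian noise with covariance $\Sigma$. Put $z=C_Kx$ and $v=Vw$. Then
$$\langle UV,T\rangle_G=c\,\mathbb E\Big[v_t^\top\Big(D^\top z_t+B^\top\sum_{i\ge0}(A_K^\top)^iC_K^\top z_{t+1+i}\Big)\Big].$$
Both $v_t$ and $x_t$ depend only on the noise before time $t$. Given this noise, $x_{t+1+i}$ has mean $\hat A^{i+1}x_t$. Since $\sum_i(A_K^\top)^iC_K^\top C_K\hat A^i=P$, we obtain
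$$\langle UV,T\rangle_G=c\,\mathbb E[v_t^\top\Lambda x_t],\qquad\Lambda=D^\top C_K+B^\top P\hat A .$$
Take $V=\Lambda X$. The covariance of $x_t$ is positive definite, so the hypothesis gives $\Lambda=0$. The pairing therefore vanishes for all $V$. The identity $P\hat A=\tilde PA_K$ gives (6).

2) If $c>0$, the absolutely continuous part of $G$ has a density of norm $c/(1-\theta\|T(\zeta)\|^2)$. This is not integrable, because the denominator is Lipschitz and has a zero. So $c=0$, and $\|T\|_G^2=\|T\|_\infty^2\operatorname{tr}G(\mathbb T)$. For $E=U\Delta X$,
$$\|T+E\|_\infty^2\operatorname{tr}G(\mathbb T)\ge\|T+E\|_G^2\ge\|T\|_G^2 .$$
By (4), $K$ is stationary for the $\mathcal H_\infty$ cost, so it attains $\gamma_*$. $\square$

Applying both lemmas with $S=T_K$ proves part 1 of Theorem 3.2.

**Proof of (a)⇒(b).** We exclude the second case of Lemma 4.2 by adding a block of small weight just above level $\gamma_*$. Fix $\tau>1$ and $b\in(\gamma_*,\tau\gamma_*)$. For $q\ge1$, put $\varepsilon=1/(q+1)$ and
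$$N_q(S)=N(\underbrace{S\oplus\dots\oplus S}_{q}\oplus\,bI_n).$$
If $d(s)=\mathbb P(\sigma_S>s)$, the singular values of this block matrix have tail function $(1-\varepsilon)d(s)+\varepsilon\mathbf 1_{s<b}$. Each $Y$ in (2) is concave and nondecreasing with $Y(0)=0$. Hence $N_q\ge(1-\varepsilon)N$, and $N_q(T_K)$ has a minimizer $K$ by Fact 3.1.

The function $N_q$ is convex, so $N_q(T+U\Delta X)\ge N_q(T)$ for all $\Delta$. Apply Lemma 4.1 to $T\oplus\dots\oplus T\oplus bI_n$, with the perturbations $E\oplus\dots\oplus E\oplus0$, $E=U\Delta X$. Let $G$ be the sum of the first $q$ diagonal blocks of the resulting measure. Then
$$N_q(S')\ge N_q(T)+\langle S'-T,T\rangle_G\qquad\text{for all }S'.$$
Unless $G=0$, Lemma 4.2 applies, with $\theta\le b^{-2}$. Its second case would give $b\le\|T\|_\infty=\gamma_*$, which is false. By (1), every dynamic closed loop $S$ thus satisfies $N_q(S)\ge N_q(T)$.

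Fix such an $S$. Since $\|S\|_\infty\ge\gamma_*>b/\tau$, the number $\delta=d(b/\tau)$ is positive, and
$$(1-\varepsilon)d(s)+\varepsilon\mathbf 1_{s<b}\le(1+\varepsilon/\delta)\,d(s/\tau).$$
Using (2) again,
$$(1-\varepsilon)\min J\le N_q(T)\le N_q(S)\le(1+\varepsilon/\delta)\,\tau N(S).$$
Let $q\to\infty$ and then $\tau\downarrow1$. $\square$

### 4.2 Optimality of Static Feedback Excludes Spurious Stationary Points

**Proof of (b)⇒(c).** Suppose $K$ is stationary but not optimal. Then $N(T+UV_0)<N(T)$ for some $V_0\in\mathcal V$. Append the output $\tau(u-Kx)$ to the plant. The closed-loop maps become
$$S_V=\begin{bmatrix}T+UV\\ \tau V\end{bmatrix}.$$
We show that this plant violates (b) for large $\tau$. All constants below are independent of $\tau$.

*Dynamic policies gain order $\tau^{-2}$.* The smallest singular value of $T$ is bounded below on $\mathbb T$. For small $t>0$, monotonicity and convexity therefore give
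$$N(S_{tV_0})\le(1+c_1\tau^2t^2)\,N(T+tUV_0)\le(1+c_1\tau^2t^2)(N(T)-c_2t).$$
If $t$ is a small multiple of $\tau^{-2}$, this is at most $N(T)-c_3\tau^{-2}$.

*Static policies gain at most order $\tau^{-4}$.* Take $G$ from Lemma 4.1 and (4). Let $V=\Delta X_{K+\Delta}$ satisfy $N(S_V)\le N(T)$. The Fourier coefficient $\tau\Delta B_w$ is bounded by (3), so $\|\Delta\|$ and $\|V\|_\infty$ are $O(\tau^{-1})$. We have $V=\Delta X+\Delta(\zeta I-A_K)^{-1}BV$ and $\langle U\Delta X,T\rangle_G=0$. The Cauchy–Schwarz inequality gives
$$\langle UV,T\rangle_G\ge-c_4\tau^{-1}\|V\|_G .$$
Put $W=\tau V(T^*T)^{-1}T^*$, so that $WT=\tau V$ and $\|W\|_\infty\le c_5$. Fix $r=\min\{1/4,1/c_5\}$. The matrix $\Omega=[\,I-r^2W^*W\ \ \ rW^*\,]$ is a contraction, because $(1-h)^2+h\le1$ for $h\in[0,1]$. For large $\tau$,
$$\begin{aligned}N(S_V)&\ge N(\Omega S_V)\ge\langle\Omega S_V,T\rangle_G\\&=N(T)+\langle UV,T\rangle_G-r^2\tau\langle\tau V+WUV,V\rangle_G+r\tau^2\|V\|_G^2\\&\ge N(T)-c_4\tau^{-1}\|V\|_G+(r-2r^2)\tau^2\|V\|_G^2\ \ge\ N(T)-c_6\tau^{-4}.\end{aligned}$$
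The two estimates contradict (b). $\square$

### 4.3 Sublevel Sets, Traps and Liftings

**Lemma 4.3.**

1) If $\{J<\alpha\}$ is disconnected for some plant, then appending an output gives a plant with a trap.
2) If $J$ has a trap, then it has a spurious local minimum and admits no ECL.

*Proof.* 1) Let $\mathcal N$ be the closure of one component, and let $K_0$ belong to another. Then $\mathcal N$ is compact, $K_0\notin\mathcal N$, and $J=\alpha$ on $\partial\mathcal N$. Append the output $\tau(u-K_0x)$, and call the new cost $J_\tau$. We have
$$J_\tau\ge J,\qquad J_\tau(K_0)=J(K_0),\qquad J_\tau(K)\ge\tau N((K-K_0)X_K).$$
So $\min_{\mathcal N}J_\tau$ is continuous in $\tau$, starts below $\alpha$, and tends to infinity. For some $\tau$ it lies strictly between $J(K_0)$ and $\alpha$. Then $\mathcal N$ is a trap for $J_\tau$.

2) A minimizer $K_1$ over the trap $\mathcal N$ is interior, so it is a spurious local minimum. Suppose an ECL exists. We use the segment argument of [5]. Choose $K_2$ and two levels with
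$$J(K_2)<\gamma_2<J(K_1)<\gamma_1<\min_{\partial\mathcal N}J .$$
Lift $(K_i,\gamma_i)$ and map it by $\Phi$ to a point $(f_i,g_i)\in\mathcal F\times\mathcal G$. The segment from $(f_1,g_1)$ to $(f_2,g_1)$ pulls back to a continuous curve $(K(t),\gamma(t))$ in the closure of the epigraph. It starts at $K_1$, and $\gamma(t)$ decreases from $\gamma_1$ to $\gamma_2$.

Whenever $K(t)\in\mathcal K$, continuity gives $J(K(t))\le\gamma(t)$. So the curve never meets $\partial\mathcal N$. It ends in $\mathcal N$ with cost at most $\gamma_2$, which is impossible. $\square$

This proves (d)⇒(e) and (f)⇒(e).

**Remark 4.1.** The proof also applies to Example 2.1, where the cost again has compact sublevel sets. Indeed, the bound $\|T_K(i\omega)\|\ge c_1\|C_K\|/(|\omega|+\|A_K\|)$ gives $\|T_K\|_p^p\ge c_2\|K\|$. The bound $\|T_K(i\omega)\|\ge c_3/|i\omega-a|$ keeps each eigenvalue $a$ of $A_K$ away from the imaginary axis.

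**Proof of (e)⇒(f).** Let $K_*$ minimize $J$, and put $\Gamma=(J(K_*),\infty)$. Given $K_0$ and $\gamma_0>J(K_0)$, choose $J(K_0)<\gamma_1<\gamma_2<\gamma_0$.

The set $\{J<\gamma_1\}$ is open and connected. It therefore contains a smooth curve $\kappa(\gamma)$, $\gamma\in\Gamma$, equal to $K_*$ for $\gamma\le\gamma_1$ and to $K_0$ for $\gamma\ge\gamma_2$. Let $\chi$ be a smooth cutoff, equal to $0$ and $1$ on these two ranges. For $\Delta$ in a small open ball, the gain $H(\gamma,\Delta)=\kappa(\gamma)+\chi(\gamma)\Delta$ has cost below $\gamma$ for all $\gamma\in\Gamma$. The points $(H(\gamma,\Delta),\gamma)$ cover a neighborhood of $(K_0,\gamma_0)$.

Countably many such neighborhoods cover the strict epigraph. Translate the corresponding balls so that they are disjoint, and let $\mathcal G$ be their union. This gives one smooth map $H:\Gamma\times\mathcal G\to\mathcal K$. An ECL is given by
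$$\mathcal L=\{(H(\gamma,g),\gamma,g)\},\qquad\mathcal F=\Gamma\times\{0\},\qquad\Phi(K,\gamma,g)=(\gamma,K-H(\gamma,g),g).\qquad\square$$

### 4.4 Connected Sublevel Sets Force the Entropic Relation

Assume (e). A *scalar plant* is a plant of the form $x_{t+1}=ax_t+u_t+w_t$ with $n=m=1$. Its closed loop $T$ is a column, whose singular value is $|T|$. The proof of (a) has four steps.

**Step 1: Memory cannot help a scalar plant.**

**Lemma 4.4.** Fix a scalar plant, an integer $\ell\ge1$ and a vector $b\ge0$. Let $0_\ell$ be the $\ell\times\ell$ zero matrix, and put
$$F(T)=N(T\oplus0_\ell\oplus\operatorname{diag}b).$$
Then every dynamic policy of order at most $\ell$ satisfies $F(T)\ge\inf_{k\in\mathcal K}F(T_k)$.

*Proof.* Let $v_j$ be the infimum of $F$ over policies of order at most $j$. Suppose $v_j<v_{j-1}$ for some $1\le j\le\ell$. Let $b'$ be $b$ with $\ell-j$ zeros appended. Consider the plant with state $(x,\xi,\chi)$, $\xi\in\mathbb R^j$, and input $(u,u')$ given by
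$$x^+=ax+u+w_1,\qquad\xi^+=u'+\varepsilon w_2,\qquad\chi^+=w_3,$$
$$z=\big(Cx+Du,\ \varepsilon\xi,\ \varepsilon u',\ (\varepsilon I+\operatorname{diag}b')\chi\big).$$
It satisfies Assumption 1. The part of a stabilizing gain $K$ that acts on $(x,\xi)$ is a stabilizing policy of order $j$ for the scalar plant. Call its closed loop $T(K)$. Keeping only the diagonal blocks of $T_K$ shows that $J(K)\ge F(T(K))$.

Let $\delta(K)$ be the determinant of the $j\times j$ observability matrix of the pair $(K_{u\xi},K_{u'\xi})$. If $\delta(K)=0$, removing the unobservable modes leaves a stabilizing policy of lower order with the same closed loop. Hence $J(K)\ge v_{j-1}$ whenever $\delta(K)=0$.

Take a policy of order $j$ with $F<v_{j-1}$, and extend it to a gain $K_0$ that ignores $\chi$. As $\varepsilon\to0$, we have $J(K_0)\to F(T(K_0))$. So $J(K_0)<v_{j-1}$ for small $\varepsilon$. Changing the signs of $\xi_1$ and $u'_1$ gives a gain with the same cost and the opposite value of $\delta$. Thus $\{J<v_{j-1}\}$ is disconnected, contrary to (e). $\square$

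**Step 2: Additive costs that need no memory.** The next lemma does not use (e). It is proved in Appendix B.

**Lemma 4.5.** Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, right-continuous, and constant on $[\bar s,\infty)$, where $\bar s>0$. Put
$$\varphi(s)=\int_0^s\psi,\qquad\mathcal I(T)=\int\varphi(|T|)\,d\lambda .$$
Suppose that, for every scalar plant, every dynamic policy with $\|T\|_\infty<\bar s$ satisfies $\mathcal I(T)\ge\inf_{k\in\mathcal K}\mathcal I(T_k)$. Then one of the following holds:

- $\psi=0$ on $[0,\bar s)$;
- $\psi(s)=cs/(1-\theta s^2)$ on the closed interval $[0,\bar s]$, with $c>0$ and $\theta\bar s^2<1$.

**Step 3: Exposing a subgradient.** Define the dual ball
$$\mathcal C=\Big\{y\in L^2[0,1]:\int yf\le\rho(f)\text{ for all }f\in L^2[0,1]\Big\}.$$

**Lemma 4.6.** Let $\sigma$ and $y$ be nonnegative, nonincreasing and Lipschitz on $[0,1]$. Suppose that $\sigma(0)>0=\sigma(1)$, that $y\in\mathcal C$, and that $\int y\sigma=\rho(\sigma)$. Then $(1-\theta\sigma^2)y=c\sigma$ for some $c\ge0$ and $\theta\in\mathbb R$.

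*Proof.* Let $\nu$ be the law of $\sigma$. Put $\bar s=\sigma(0)$, $d(s)=\nu((s,\infty))$ and $\psi(s)=y(d(s))$. Then $\psi$ is nondecreasing and right-continuous, and it equals $y(0)>0$ on $[\bar s,\infty)$.

We claim that $\psi$ satisfies the hypothesis of Lemma 4.5. If not, some scalar plant has a policy of some order $\ell\ge1$ with
$$\|T\|_\infty<\bar s,\qquad\mathcal I(T_k)\ge\mathcal I(T)+3g\quad\text{for all }k\in\mathcal K,$$
where $g>0$. We construct a vector $b$ that contradicts Lemma 4.4.

*Construction of $b$.* Choose $\delta>0$ with $\|T\|_\infty+\delta<\bar s$ and $(\ell+1)y(0)\delta<g$. Let $Z$ be uniform on $[0,\delta]$ and independent of $\zeta$. The measure
$$\pi=\operatorname{law}(|T|+Z)+\ell\operatorname{law}(Z)$$
has a bounded density supported in $[0,\bar s]$. Since $\sigma$ is Lipschitz, $\nu$ dominates a positive multiple of Lebesgue measure on $[0,\bar s]$. For large $n$, the measure $\nu-\pi/n$ dominates half of that multiple.

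Cut $\nu-\pi/n$ into $n-\ell-1$ consecutive pieces of mass $1/n$, splitting atoms if necessary. Each piece lies in an interval of length $O(1/n)$. Let $b_i$ be the mean of the $i$-th piece. Replacing the pieces by their means is a conditional expectation, and removing $Z$ only lowers values. Therefore
$$F(T)\le\rho(\sigma). \tag{8}$$

*Static gains.* Let $\nu_k$ be the law of the singular values of $T_k\oplus0_\ell\oplus\operatorname{diag}b$, and put $e_k(s)=\nu_k((s,\infty))-d(s)$. The intervals of the pieces do not overlap, so $|e_k|\le(\ell+2)/n$. For $s\ge\bar s$, we have $e_k(s)=\lambda(|T_k|>s)/n$. Since $\int|T_k|\,d\lambda\le\bar s+\mathcal I(T_k)/y(0)$, it follows that
$$\int_0^\infty e_k^2\le c_1\frac{1+\mathcal I(T_k)}{n^2}.$$
Here and below, constants do not depend on $k$ or $n$.

Replacing one piece by its mean lowers the integral of $\varphi$ by at most $O(n^{-2})$ times the oscillation of $\psi$ on its interval. These oscillations sum to at most $y(0)$. Hence
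$$\int_0^\infty\psi e_k=\int\varphi\,d(\nu_k-\nu)\ge\frac{\mathcal I(T_k)-\mathcal I(T)-g}{n}-\frac{c_2}{n^2}.$$
Let $Y(t)=\int_0^ty$. Since $y\in\mathcal C$ and $Y'=y$ is Lipschitz,
$$\begin{aligned}F(T_k)&\ge\int_0^\infty Y(d+e_k)\ \ge\ \rho(\sigma)+\int_0^\infty\psi e_k-c_3\int_0^\infty e_k^2\\&\ge\rho(\sigma)+\frac{\mathcal I(T_k)-\mathcal I(T)-g}{n}-c_4\frac{1+\mathcal I(T_k)}{n^2}.\end{aligned}$$
For large $n$, the last expression is increasing in $\mathcal I(T_k)$ and is at least $\rho(\sigma)+g/n$ for all $k$. Together with (8), this contradicts Lemma 4.4 and proves the claim.

*Conclusion.* If $\sigma(t)=s$, then $d(s)\le t\le d(s')$ for all $s'<s$. So $\psi(s-)\le y(t)\le\psi(s)$, with $\psi(0-)=0$. In the second case of Lemma 4.5, this gives $y=c\sigma/(1-\theta\sigma^2)$. In the first case, $y$ vanishes wherever $\sigma<\bar s$, and we take $c=0$ and $\theta=\bar s^{-2}$. $\square$

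**Step 4: Passing to all subgradients.** Let $s\in(0,\infty)^n$ and $y\in\partial\rho_n(s)$. By symmetry of $\rho_n$, the vector $y$ is nonnegative, and we may order the coordinates so that both $s$ and $y$ are nonincreasing. View $s$ and $ny$ as step functions $\sigma_0$ and $y_0$ on $n$ equal intervals. Then $\int y_0\sigma_0=\rho(\sigma_0)$. Conditioning on these intervals shows that $y_0\in\mathcal C$.

As an extended-valued function on $L^2[0,1]$, $\rho$ is sublinear, and it is lower semicontinuous by Fatou's lemma. Moreau's decomposition [20] writes each $f\in L^2$ uniquely as
$$f=\sigma+y,\qquad y\in\mathcal C,\qquad\int y\sigma=\rho(\sigma).$$
Here $\sigma$ minimizes $\rho(\sigma)+\frac12\|f-\sigma\|_2^2$, and $y$ is the projection of $f$ onto $\mathcal C$. Both depend continuously on $f$.

Choose nonincreasing Lipschitz functions $f_j$ with $f_j(1)=0$ that converge to $\sigma_0+y_0$ in $L^2$. Decompose them as $f_j=\sigma_j+y_j$. The map $h\mapsto h^\downarrow$ preserves $\rho$ and $\mathcal C$, and it does not increase the distance to $f_j$. By uniqueness, $\sigma_j$ and $y_j$ are nonnegative and nonincreasing. Their sum is Lipschitz and vanishes at $1$, so the same holds for each of them.

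Lemma 4.6 now applies for large $j$. After normalization,
$$(\alpha_j-\beta_j\sigma_j^2)\,y_j=\kappa_j\sigma_j$$
for a unit vector $(\alpha_j,\beta_j,\kappa_j)$ with $\alpha_j,\kappa_j\ge0$. Pass to a subsequence along which these vectors converge and the functions converge almost everywhere. In the limit, $(\alpha-\beta s_i^2)\,ny_i=\kappa s_i$ for all $i$.

If $\alpha>0$, this is (5). If $\alpha=0$, then $\beta\neq0$, so $s_iy_i$ is independent of $i$. Its value is positive, because $\sum_is_iy_i=\rho_n(s)$. Since $s$ and $y$ are both nonincreasing, $s$ is constant, and (5) holds with $c=0$ and $\theta=s_1^{-2}$. This proves (e)⇒(a) and completes the proof of Theorem 3.1. $\square$

For part 2 of Theorem 3.2, a non-entropic norm violates (e), so Lemma 4.3 gives a plant with a trap. Stability on the compact trap and the strict inequalities defining it persist under small changes of the plant. Controllable pairs are open and dense, which completes the proof. $\square$

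## 5 Applications in Optimal and Robust Control

We call a norm *benign* if it has the properties in Theorem 3.1. Positive scaling factors play no role and are ignored.

### 5.1 Additive Spectral Costs and $\mathcal H_p$ Control

**Corollary 5.1.** Let $0<\bar s\le\infty$, and let $\varphi:[0,\bar s)\to[0,\infty)$ be convex and $C^1$, with $\varphi(0)=0$ and $\varphi(s)\to\infty$ as $s\to\bar s$. Fix $\alpha>0$. The set
$$\{K\in\mathcal K:\|T_K\|_\infty<\bar s,\ \ \mathbb E\,\varphi(\sigma_{T_K})<\alpha\}$$
is connected for every plant if and only if $\varphi$ is a positive multiple of $s^2$ (when $\bar s=\infty$) or of $-\log(1-s^2/\bar s^2)$ (when $\bar s<\infty$). For $1\le p\le\infty$, the $\mathcal H_p$ norm is benign if and only if $p\in\{2,\infty\}$.

*Proof.* The set equals $\{J<1\}$ for the Luxemburg norm $\rho(f)=\inf\{\gamma:\mathbb E\,\varphi(|f|/\gamma)\le\alpha\}$. On the unit sphere of $\rho_n$, the gradient is proportional to $(\varphi'(s_i))_i$. The two listed functions thus give entropic norms.

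Conversely, any finitely many numbers in $(0,\bar s)$ occur among the coordinates of a positive point on one of these spheres. Always include two fixed distinct numbers at which $\varphi'>0$. In (5), they force $c>0$ and determine $c$ and $\theta$. So $\varphi'(s)=cs/(1-\theta s^2)$ throughout. Convexity and divergence at $\bar s$ force $\theta=\bar s^{-2}$.

For $p<\infty$, take $\varphi(s)=s^p$. For $p=\infty$, (5) holds with $c=0$. $\square$

### 5.2 Exact Mixed $\mathcal H_2/\mathcal H_\infty$ Specifications

**Corollary 5.2.** For $0<r<1$, the norm $\max\{\|f\|_2,r\|f\|_\infty\}$ is not benign.

*Proof.* For large $n$, choose $s_1>s_2>\dots>s_n>0$ at which the two terms agree. A positive multiple of $s+(1,0,\dots,0)$ is a subgradient. Coordinates $2$ and $3$ of (5) force $\theta=0$, and then coordinate $1$ fails. $\square$

Thus the benign landscapes in [3, 4] depend on replacing the true $\mathcal H_2$ cost by its Riccati upper bound.

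### 5.3 Distributionally Robust Control

For $r>0$, consider the norms
$$\rho_{\rm KL}(f)^2=\sup\{\mathbb E[gf^2]:g>0,\ \mathbb Eg=1,\ \mathbb E\log g\ge-r\},$$
$$\rho_{\rm W}(f)=\sup\{\|hf\|_2:\|h-1\|_2\le r\}.$$
Both measure the worst output power under colored noise close to white noise. The first gives the anisotropic norm [21], which constrains the relative entropy rate. The second gives the stationary Wasserstein-robust cost of [15], with the radius measured per channel.

**Corollary 5.3.** For every $r>0$, the norm $\rho_{\rm KL}$ is benign and the norm $\rho_{\rm W}$ is not.

*Proof.* At a vector $s\in(0,\infty)^n$, both suprema are attained by vectors in $\mathbb R^n$.

For $\rho_{\rm KL}$, the maximizers $g$ form a convex set. By Danskin's theorem, each subgradient is a positive multiple of $(g_is_i)_i$ for some maximizer. The optimality conditions read $s_i^2+\alpha/g_i=\beta$, with $\alpha\ge0$ and hence $\beta>0$. So $(1-s_i^2/\beta)g_i=\alpha/\beta$, which gives (5).

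For $\rho_{\rm W}$, a maximizer satisfies $s_i^2h_i=\beta(h_i-1)$ with $\beta>0$. A positive multiple $y$ of $(h_i^2s_i)_i$ is a subgradient, so $s_i/y_i$ is proportional to $(1-s_i^2/\beta)^2$. This is strictly convex in $s_i^2$, whereas (5) requires it to be affine. Thus (5) fails whenever $s$ has three distinct coordinates. $\square$

## 6 Conclusion

For symmetric norms in discrete time, hidden convexity, absence of spurious minima, and optimality of static feedback are the same property when required for all plants. The relation (5) decides this property, and every norm that has it leads to classical risk-sensitive or $\mathcal H_\infty$-optimal gains. For all other symmetric norms, no ECL can cover every plant.

The classification does not address frequency-weighted or multi-channel criteria, or output feedback. In continuous time, we have treated only the $\mathcal H_p$ norms. It also remains open which entropic norms have liftings of polynomial size.

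## References

[1] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[2] X. Guo, B. Hu. Global convergence of direct policy search for state-feedback $\mathcal H_\infty$ robust control: a revisit of nonsmooth synthesis with Goldstein subdifferential. *NeurIPS*, 2022.

[3] K. Zhang, B. Hu, T. Başar. Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: implicit regularization and global convergence. *SIAM J. Control Optim.*, 2021.

[4] C.-F. Pai, Y. Watanabe, Y. Tang, Y. Zheng. Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: benign nonconvexity and global optimality. arXiv:2603.04843.

[5] Y. Zheng, C.-F. Pai, Y. Tang. Benign nonconvex landscapes in optimal and robust control, Part II: extended convex lifting. arXiv:2406.04001.

[6] A. Sharifi Kolarijani, P. Mohajerin Esfahani, T. Keviczky, M. A. Sharifi Kolarijani. Benign geometry and distributional robustness of $\mathcal H_2$ synthesis. arXiv:2609.24421.

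[7] Y. Zheng, Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875.

[8] Y. Tang, Y. Zheng, N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. *Math. Program.*, 2023.

[9] D. Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

[10] N. Boumal, C. Criscitiello, Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972.

[11] D. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control*, 1973.

[12] D. Mustafa, K. Glover. *Minimum Entropy $\mathcal H_\infty$ Control*. Springer, 1990.

[13] I. Diaz-Bobillo, M. Dahleh. State feedback $\ell_1$-optimal controllers can be dynamic. *Systems Control Lett.*, 1992.

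[14] A. Megretski. On the order of optimal controllers in the mixed $\mathcal H_2/\mathcal H_\infty$ control. *IEEE CDC*, 1994.

[15] J. Hajar, T. Kargin, V. Malik, B. Hassibi. The distributionally robust infinite-horizon LQR. *IEEE CDC*, 2024.

[16] M. Kupper, W. Schachermayer. Representation results for law invariant time consistent functions. *Math. Financ. Econ.*, 2009.

[17] C. Bennett, R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.

[18] T. Başar, P. Bernhard. *$\mathcal H_\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[19] K. Zhou, J. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[20] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

[21] P. Diamond, I. Vladimirov, A. Kurdjukov, A. Semyonov. Anisotropy-based performance analysis of linear discrete time invariant control systems. *Int. J. Control*, 2001.

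[22] A. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 1995.

## Appendix A. Proof of Lemma 4.1

Let $S$ have $n$ columns, and give $\mathcal E$ an inner product $(\cdot,\cdot)$. Let $E_M$ minimize $N((S+E)^{[M]})+(E,E)$ over $\mathcal E$. These minimizers are bounded. The objectives converge locally uniformly to $N(S+E)+(E,E)$, whose only minimizer is $0$. So $E_M\to0$, and for large $M$ the singular values of $S_M=(S+E_M)^{[M]}$ lie in a fixed compact subset of $(0,\infty)$.

By optimality, there is a subgradient $Z_M$ of the matrix norm $N$ at $S_M$ such that
$$\operatorname{Re}\operatorname{tr}(E^{[M]}Z_M^*)=-2(E_M,E)\qquad\text{for all }E\in\mathcal E .$$
We use the subdifferential formula for unitarily invariant norms [22]. It gives a singular value decomposition $S_M=P\operatorname{diag}(s)Q^*$ and a vector $y\in\partial\rho_{nM}(s)$ with $Z_M=P\operatorname{diag}(y)Q^*$. The vector $y$ is nonnegative, nonzero and ordered like $s$, and $\sum_iy_i\le1$. Thus
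$$Z_M=S_MG_M,\qquad G_M=Q\operatorname{diag}(y_i/s_i)Q^*\succeq0,$$
and $\operatorname{tr}G_M$ is bounded.

Place the $j$-th diagonal block of $G_M$ as a point mass at the $j$-th root of unity. Let $G$ be a weak-$*$ limit point of these measures. Along the corresponding subsequence,
$$\operatorname{Re}\operatorname{tr}(S'^{[M]}Z_M^*)\to\langle S',S\rangle_G$$
for every continuous $S'$. The left side is at most $N(S'^{[M]})$, with equality at $S'=S+E_M$. The first three assertions follow.

Now let $\rho$ be entropic. Then (5) gives
$$(I-\theta_MS_M^*S_M)G_M=c_MI .$$
Since $S_M$ is block diagonal, the same relation holds for each diagonal block.

We check that the parameters are bounded. The largest $y_i$ is positive and belongs to $s_{\max}$, so $\theta_M\le s_{\max}^{-2}$, with equality if $c_M=0$. If $s$ is constant, we may take $c_M=0$. If $s$ is not constant and $c_M>0$, the ordering of $y$ gives
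$$\frac{s_{\max}}{1-\theta_Ms_{\max}^2}\ge\frac{s_{\min}}{1-\theta_Ms_{\min}^2},\qquad\text{so}\qquad\theta_M\ge-\frac1{s_{\max}s_{\min}} .$$
Hence $\theta_M$ is bounded. Taking traces shows that $Mc_M$ is bounded too. Along a further subsequence, $\theta_M\to\theta$ and $Mc_M\to c$, which gives (7). $\square$

## Appendix B. Proof of Lemma 4.5

Assume that $\psi$ is not identically zero on $[0,\bar s)$.

### B.1 A Family of Test Plants

Take $0<s_1<s_2\le\bar s$ such that $\psi$ is positive somewhere in $(s_1,s_2)$. Choose $a\in(0,1)$ and $\beta>0$ with $s_1=\beta/(1+a)$ and $s_2=\beta/(1-a)$. Consider the scalar plant
$$x^+=ax+u+w,\qquad|z|^2=\beta^2x^2+2\eta xu+Ru^2,$$
where $\eta$ and $R>\eta^2/\beta^2$ are chosen below. Put $X=1/(\zeta-a)$ and $f=\beta|X|$. The function $f$ has range $[s_1,s_2]$, takes each value at most twice, and peaks only at $\zeta=1$.

A static gain $k$ with $|a+k|<1$ has
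$$|T_k|=\frac{\sqrt{\beta^2+2\eta k+Rk^2}}{|\zeta-a-k|}.$$
The policy $u=Vw$, $V\in\mathcal V$, has a closed loop $T[V]$ with
$$|T[V]|^2=f^2+2|X|^2\operatorname{Re}\big[(\beta^2+\eta(\zeta-a))V\big]+O(|V|^2). \tag{9}$$

Let $g(k)=\int\psi(f)|\zeta-a-k|^{-1}d\lambda$. On the stabilizing interval, $g$ is smooth and at least $\frac12\int\psi(f)\,d\lambda>0$. So $q(k)=(\beta g(0)+k^2)^2/g(k)^2$ is smooth and bounded there, with $q(0)=\beta^2$. Set $\eta=q'(0)/2$, and take $R$ so large that $q(k)\le\beta^2+2\eta k+Rk^2$ on the whole interval. Then
$$\int\psi(f)\,(|T_k|-f)\,d\lambda\ge k^2. \tag{10}$$

Let $\kappa=\psi(\bar s)-\psi(\bar s-)$. The function $\varphi(s)-\kappa(s-\bar s)_+$ is convex, and $f<\bar s$ almost everywhere. Its tangent inequality at $f$, together with (10), gives
$$\mathcal I(T_k)\ge\mathcal I(T_0)+k^2+\kappa\int(|T_k|-\bar s)_+\,d\lambda . \tag{11}$$
In particular, $k=0$ is the best static gain. Define
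$$d\mu=\frac{\psi(f)}{f}|X|^2\,d\lambda,\qquad\mu_j=\int\zeta^{-j}d\mu,\qquad\Lambda(V)=\int\operatorname{Re}\big[(\beta^2+\eta(\zeta-a))V\big]d\mu .$$
The moments $\mu_j$ are real, $\mu_0>0$, and
$$\Lambda(\zeta^{-j})=(\beta^2-\eta a)\mu_j+\eta\mu_{j-1},\qquad j\ge1. \tag{12}$$

### B.2 The Formula below $\bar s$

Let $s_2<\bar s$. By hypothesis, $t=0$ is a local minimizer of $\mathcal I(T[tV])$ for every $V\in\mathcal V$. The function $\varphi$ is Lipschitz and differentiable outside a countable set, so we may differentiate under the integral. By (9), the derivative is $\Lambda(V)$. Hence (12) vanishes for all $j\ge1$.

The case $\beta^2=\eta a$ would force $\mu_0=0$. So $\mu_j=r^j\mu_0$ for some real $r$, and $|r|<1$ by the Riemann–Lebesgue lemma. These are the moments of a Poisson kernel:
$$d\mu=\mu_0\frac{1-r^2}{|\zeta-r|^2}\,d\lambda .$$
Therefore $f/\psi(f)$ is a constant multiple of $|\zeta-r|^2/|\zeta-a|^2$ almost everywhere. Since $a\neq0$, the numerator is an affine function of the denominator. So $s/\psi(s)$ is affine in $s^2$ for almost all $s\in(s_1,s_2)$, and for all such $s$ by right-continuity.

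Let $s_1\downarrow0$ and $s_2\uparrow\bar s$. Since $\psi$ is bounded, we obtain
$$\psi(s)=\frac{cs}{1-\theta s^2}\quad\text{on }[0,\bar s),\qquad c>0,\quad\theta\bar s^2<1 .$$

### B.3 There Is No Jump at $\bar s$

Suppose $\kappa>0$, and now take $s_2=\bar s$. Then $d\mu=c\,(|\zeta-a|^2-\theta\beta^2)^{-1}d\lambda$ is again a multiple of a Poisson kernel, so $\mu_j=r^j\mu_0$ with $|r|<1$.

By (10), $\Lambda(X)=0$. Expanding $X=\sum_{j\ge1}a^{j-1}\zeta^{-j}$ and using (12) gives $(\beta^2-\eta a)r+\eta=0$. Consequently,
$$\Lambda=0\ \text{ on }\mathcal V,\qquad\beta^2+\eta(1-a)=\beta^2\frac{1-r}{1-ar}>0. \tag{13}$$

By (9) and (13), $|T_k(\zeta)|\ge\bar s+c_1k-c_2|\zeta-1|^2$ for small $k>0$. The integral in (11) is then at least a constant times $k^{3/2}$. Using the term $k^2$ for the remaining values of $k$, we get
$$\mathcal I(T_k)\ge\mathcal I(T_0)+c_3k^{3/2}\qquad\text{for all stabilizing }k\ge0 .$$

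Replace $\eta$ by $\eta-h$ for small $h>0$, and mark the new closed loops with a superscript $h$.

*Static policies gain at most order $h^3$.* If $k\le0$, then $|T_k^h|\ge|T_k|$, so there is no gain. If $k>0$, then $|T_k^h|\ge(1-c_4hk)|T_k|$. Since $\varphi$ is Lipschitz and grows linearly,
$$\begin{aligned}\mathcal I(T_k^h)&\ge\mathcal I(T_k)-c_5hk\,(1+\mathcal I(T_k))\\&\ge\mathcal I(T_0)+\tfrac12c_3k^{3/2}-c_6hk\ \ge\ \mathcal I(T_0)-c_7h^3 .\end{aligned}$$

*A dynamic policy gains order $h^2$.* Put
$$V=X-\frac{2}{(1-a)M}\sum_{j=1}^M\zeta^{-j}.$$
Then $V(1)<0$, and $V\to X$ in $L^2$ as $M\to\infty$. So the number $e=\int\operatorname{Re}[(\zeta-a)V]\,d\mu$ tends to $\mu_0$. Fix $M$ with $e>0$.

By (9) and (13), the policy $tV$ lowers the closed-loop gain on a fixed neighborhood of $\zeta=1$. Outside that neighborhood, $f$ is bounded away from $\bar s$. Hence $\|T^h[tV]\|_\infty<\bar s$ for all small $t,h>0$. Since $\varphi$ is smooth on $[0,\bar s]$ and $\Lambda(V)=0$,
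$$\mathcal I(T^h[tV])=\mathcal I(T_0)-eht+O(t^2).$$
If $t$ is a small multiple of $h$, this is at most $\mathcal I(T_0)-c_8h^2$.

For small $h$, this dynamic policy has cost strictly below the infimum over static gains, contrary to the hypothesis. Hence $\kappa=0$, and the formula for $\psi$ holds on all of $[0,\bar s]$. $\square$
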